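# A Short Proof of the Convergence Rates for Learning Interaction Kernels in Second-Order Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction kernels of a system of agents can be estimated from observed trajectories by least squares. For heterogeneous second-order systems satisfying a coercivity condition, Miller, Tang, Zhong and Maggioni proved convergence rates governed by the number of variables of the kernels. We give a short, self-contained proof of all four parts of their rate theorem, for the same estimators. The proof rests on one inequality for random quadratic forms, obtained by integrating the parallelogram law over a ball. It needs no covering number estimate, no Bernstein inequality and no analysis of the minimizer of the expected loss. It also gives strong consistency, improves the rate over the admissible class, and removes the logarithmic factor when the hypothesis space is slightly enlarged.

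## 1 Introduction

Flocks, swarms and systems of particles are commonly modeled by differential equations in which each agent responds to the others through a few interaction kernels. These kernels depend on a small number of variables, such as the distance between two agents, even when the state space is very large. One may therefore hope to learn them from trajectories at a low-dimensional rate.

Miller, Tang, Zhong and Maggioni (2020), henceforth MTZM, proved this for a broad class of second-order systems. Their main result, the Rate of Convergence theorem, concerns the least squares estimator $\widehat\phi_M$ built from $M$ independent trajectories, for kernels $\phi$ of $p$ variables. With $c$ the coercivity constant and $\|\cdot\|_\rho$ a weighted $L^2$ norm determined by the dynamics, it gives the bounds

$$
\mathbb E\|\widehat\phi_M-\phi\|_\rho^2\le \frac Cc\,M^{-\frac1{p+1}}
\qquad\text{and}\qquad
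\mathbb E\|\widehat\phi_M-\phi\|_\rho^2\le \frac Cc\Big(\frac{\log M}{M}\Big)^{\frac{2s}{2s+p}}. \tag{1.1}
$$

The first is for minimization over all admissible Lipschitz kernels. The second is for minimization over a ball in a finite-dimensional space with approximation order $s$.

Our proof starts from the fact that the data satisfy the equations exactly, so the empirical loss is a squared seminorm of the error. It is then enough to show that a bounded kernel with small empirical seminorm also has small expected seminorm. We prove this on a ball of dimension $D$, up to a squared error of order $D/M$. The dimension enters only through the Jacobian $2^D$ of the map $w\mapsto 2w$. Both bounds in (1.1) then follow from the triangle inequality, as do the sharper rates $M^{-2/(p+2)}$ and $M^{-2s/(2s+p)}$.

Sections 2–4 recall the model, the estimators and the coercivity condition. Section 5 contains the theorems and their proofs.

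### 1.1 Comparison with existing work

The proof in MTZM, like its first-order predecessors (Lu et al., 2019, 2021), follows Cucker and Smale (2002). It establishes continuity of the loss and quadratic growth around the minimizer of the expected loss, deduces a variance bound, and applies Bernstein's inequality. A perturbation lemma and a union bound then give a concentration theorem in terms of covering numbers. Finally, two covering estimates are quoted, and the resulting tails are optimized and integrated. Theorem 2 below replaces this whole chain.

Wang, Seroussi and Lu (2023) avoid both covering arguments and the logarithm in a static model with a radial kernel. They also allow noise and prove a lower bound, which we do not. Their proof uses a modified estimator, growth conditions on an orthonormal basis, fourth-moment estimates and a matrix Chernoff inequality. It does not cover the estimators and arbitrary subspaces in (1.1).

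Several of the ideas used here are known. Bounding an $L^2$ norm by twice its empirical version is classical (Györfi et al., 2002, Chapter 11), and Mendelson (2015) emphasized that a one-sided comparison suffices. Risk bounds of order $D/M$ without a logarithm are available through local Rademacher complexities (Koltchinskii, 2011) and through stability (Gonen and Shalev-Shwartz, 2016). The stability argument is short, but it treats exact minimizers in finite dimension, in expectation. For the first bound in (1.1) we need an estimate that also applies to functions that are not minimizers.

The closest technique is the localized PAC-Bayesian method of Audibert and Catoni (2010). From it we take the idea of integrating exponential moments against Lebesgue measure weighted by the risk, so that the dimension appears through a rescaling. Averaging over perturbations to bound a random quadratic form from below goes back at least to Oliveira (2016). Our contribution is to reduce these ideas to the elementary inequality (5.4), and to derive the whole rate theorem from it. No result of the works above is used in the proofs.

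## 2 Model description

There are $N$ agents, divided into types $C_1,\dots,C_K$ of sizes $N_1,\dots,N_K$. Agent $i$ has type $k_i$, mass $m_i$, position $x_i\in\mathbb R^d$ and an auxiliary variable $\xi_i\in\mathbb R$. The state $Y=(x_i,\dot x_i,\xi_i)_{i\le N}$ evolves on $[0,T]$ by

$$
\begin{aligned}
m_i\ddot x_i&=F^{\dot x}(x_i,\dot x_i,\xi_i)+\sum_{i'=1}^N\frac1{N_{k_{i'}}}\Big[\phi^E_{k_ik_{i'}}(r_{ii'},s^E_{ii'})(x_{i'}-x_i)+\phi^A_{k_ik_{i'}}(r_{ii'},s^A_{ii'})(\dot x_{i'}-\dot x_i)\Big],\\
\dot\xi_i&=F^{\xi}(x_i,\dot x_i,\xi_i)+\sum_{i'=1}^N\frac1{N_{k_{i'}}}\,\phi^\xi_{k_ik_{i'}}(r_{ii'},s^\xi_{ii'})(\xi_{i'}-\xi_i).
\end{aligned}\tag{2.1}
$$

Here $r_{ii'}=|x_{i'}-x_i|$, and the features $s^E_{ii'},s^A_{ii'},s^\xi_{ii'}$ are known functions of the states of the two agents. Only the kernels are unknown. We write $|\mathcal V|$ for the number of distinct scalar variables, including $r$, that occur in the kernels $\phi^E$ and $\phi^A$. The number $|\mathcal V_\xi|$ is defined in the same way for $\phi^\xi$.

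The initial state has law $\mu$. As in MTZM, the system is well posed, and there are finite positive constants $R_{\dot x},R_\xi$ such that almost surely, for all $i,i'$ and all times,

$$
\dot r_{ii'}:=|\dot x_{i'}-\dot x_i|\le R_{\dot x},\qquad |\xi_{i'}-\xi_i|\le R_\xi .
$$

## 3 Preliminaries and notation

The two lines of (2.1) give two separate estimation problems. We treat them together, with the following notation.

| Symbol | $EA$ problem | $\xi$ problem |
|---|---|---|
| $\phi$ | $(\phi^E_{kk'},\phi^A_{kk'})_{k,k'}$ | $(\phi^\xi_{kk'})_{k,k'}$ |
| $p$ | $\lvert\mathcal V\rvert$ | $\lvert\mathcal V_\xi\rvert$ |
| $S$ | $S_{EA}\ge\max\{S_E,S_A\}$ | $S_\xi$ |
| $\kappa^2$ | $2K^3(R+R_{\dot x})^2$ | $2K^3R_\xi^2$ |

A *kernel* $\varphi$ is a tuple of bounded Borel functions indexed like $\phi$, so it has at most $2K^2$ components. Each component has a fixed compact domain in a Euclidean space of dimension at most $p$, and is extended by zero outside it. On every domain $r\le R$. We write $\|\varphi\|_\infty$ for the largest supremum norm of a component. We fix $\Delta$ so that each domain lies in a cube of diameter $\Delta$. For kernels that depend only on $r$, one can take $\Delta=R$.

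The *admissible set* $\mathcal K$ consists of the kernels whose components $g$ satisfy $\|g\|_\infty+\operatorname{Lip}[g]\le S_E$, $S_A$ or $S_\xi$ on their domains, according to their kind. It is convex and symmetric about the origin. As in MTZM, $\phi\in\mathcal K$ throughout.

## 4 Inference problem and learning approach

### 4.1 Loss functionals

We observe $M$ trajectories $Y^{(1)},\dots,Y^{(M)}$ and their derivatives at times $t_1,\dots,t_L$. Their initial states are independent with law $\mu$.

Let $\mathbf f^\varphi(Y)$ be the vector of sums over $i'$ in the relevant line of (2.1), with $\varphi$ in place of $\phi$. It is linear in $\varphi$. Let $\mathbf b$ be the observed vector with entries $m_i\ddot x_i-F^{\dot x}$, respectively $\dot\xi_i-F^\xi$. With $\|z\|_{\mathcal S}^2=\sum_i|z_i|^2/N_{k_i}$, the estimator on a hypothesis space $\mathcal H$ is

$$
\widehat\phi_M\in\operatorname*{arg\,min}_{\varphi\in\mathcal H}\mathcal E_M(\varphi),\qquad
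\mathcal E_M(\varphi)=\frac1{ML}\sum_{j=1}^M\sum_{l=1}^L\big\|\mathbf b^{(j)}(t_l)-\mathbf f^\varphi(Y^{(j)}(t_l))\big\|_{\mathcal S}^2 .
$$

MTZM display this functional with the masses suppressed. Our estimates hold for all minimizers simultaneously, so any measurable choice may be used.

Define independent, identically distributed, nonnegative quadratic forms $X_j$, and two seminorms, by

$$
X_j(\varphi)=\frac1L\sum_{l=1}^L\big\|\mathbf f^\varphi(Y^{(j)}(t_l))\big\|_{\mathcal S}^2,\qquad
\|\varphi\|_M^2=\frac1M\sum_{j=1}^MX_j(\varphi),\qquad
\|\varphi\|_*^2=\mathbb EX_1(\varphi).
$$

The seminorm $\|\cdot\|_*$ is deterministic: in its definition, $\varphi$ is held fixed. Equation (2.1) says that $\mathbf b=\mathbf f^\phi(Y)$, and hence

$$
\mathcal E_M(\varphi)=\|\varphi-\phi\|_M^2. \tag{4.1}
$$

### 4.2 Learning performance and coercivity

Errors are measured in the weighted norm of $L^2(\rho_T^{EA,L})$ or $L^2(\rho_T^{\xi,L})$ from MTZM. Written out, this is the seminorm

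$$
\|\varphi\|_\rho^2=\frac1L\sum_{l=1}^L\sum_{k,k'=1}^K\ \sum_{\substack{i\in C_k,\ i'\in C_{k'}\\ i\ne i'}}\frac{\mathbb E\big[g^\varphi_{ii'}(t_l)^2\big]}{N_{kk'}},
$$

where $N_{kk'}=N_kN_{k'}$ for $k\ne k'$, $N_{kk}=\binom{N_k}2$, and, in the two problems respectively,

$$
g^\varphi_{ii'}=\varphi^E_{kk'}(r_{ii'},s^E_{ii'})\,r_{ii'}+\varphi^A_{kk'}(r_{ii'},s^A_{ii'})\,\dot r_{ii'},
\qquad
g^\varphi_{ii'}=\varphi^\xi_{kk'}(r_{ii'},s^\xi_{ii'})(\xi_{i'}-\xi_i).
$$

Each pair interaction has size at most $(R+R_{\dot x})\|\varphi\|_\infty$, respectively $R_\xi\|\varphi\|_\infty$. The weights $1/N_{k_i}$ sum to $K$, and the weights $1/N_{kk'}$ sum to at most $2K^2$ over all pairs $i\ne i'$. Thus, almost surely, for all kernels $\varphi$,

$$
X_j(\varphi),\quad \|\varphi\|_M^2,\quad \|\varphi\|_*^2,\quad \|\varphi\|_\rho^2\ \le\ \kappa^2\|\varphi\|_\infty^2. \tag{4.2}
$$

**Definition 1 (Coercivity).** The system is *coercive on $\mathcal H$* with constant $c\in(0,K^2]$ if $c\|\varphi\|_\rho^2\le\|\varphi\|_*^2$ for all $\varphi\in\mathcal H$.

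The inequality then holds for all scalar multiples of elements of $\mathcal H$. The bound $c\le K^2$ is also used in MTZM (Appendix B.4), and it is automatic in their setting. Indeed, their hypothesis spaces are direct sums over the components. If $\varphi$ has only one nonzero component, Jensen's inequality and $N_{kk'}\le N_kN_{k'}$ give $\|\varphi\|_*\le\|\varphi\|_\rho$. The best constant is therefore at most $1$.

## 5 Consistency and convergence rate of estimators

### 5.1 Concentration

The following theorem is the only probabilistic estimate we need.

**Theorem 2 (Concentration).** *Let $\mathcal L$ be a linear space of kernels of dimension at most $D<\infty$. For $a>0$, put*

$$
B=\{v\in\mathcal L:\|v\|_\infty\le a\},\qquad Z=\max_{v\in B}\big(\|v\|_*^2-4\|v\|_M^2\big)\ge0 .
$$

*Then $\mathbb E\exp\big(MZ/(32\kappa^2a^2)\big)\le2^D$. In particular, for all $t\ge0$,*

$$
\mathbb EZ\le23\kappa^2a^2\frac DM,\qquad
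\mathbb P\Big\{Z>32\kappa^2a^2\,\frac{D+t}M\Big\}\le e^{-t}. \tag{5.1}
$$

*Moreover, for every kernel $u$ and every $v\in B$,*

$$
\|u\|_*\le2\|u\|_M+3\kappa\|u-v\|_\infty+\sqrt Z. \tag{5.2}
$$

**Proof.** We may assume $D=\dim\mathcal L\ge1$. Consider the quadratic forms

$$
q_j=\frac{X_j}{4\kappa^2a^2},\qquad q=M\,\mathbb Eq_1,\qquad G=\frac q4-\sum_{j=1}^Mq_j .
$$

Then $\frac12\max_BG=MZ/(32\kappa^2a^2)$. By (4.2), $0\le q_j\le1$ on $2B$ and $0\le q_j\le\frac14$ on $B$.

By convexity, $e^{-x}\le1-\frac x2$ on $[0,1]$ and $e^x\le1+\frac{5x}4$ on $[0,\frac14]$. Apply these to $q_j(w)$, take expectations, and use independence and $1+y\le e^y$. This gives

$$
\mathbb Ee^{G(w)}\le e^{-q(w)/4}\quad(w\in2B),\qquad
\mathbb Ee^{-G(w)}\le e^{q(w)}\quad(w\in B). \tag{5.3}
$$

The parallelogram law for $G$ can be written as

$$
\tfrac12G(v)-q(w)=\tfrac14G(v+w)+\tfrac14G(v-w)+\tfrac12\big(-G(w)-2q(w)\big).
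$$

The right side is a convex combination, so

$$
e^{G(v)/2}\,e^{-q(w)}\le\tfrac14e^{G(v+w)}+\tfrac14e^{G(v-w)}+\tfrac12e^{-G(w)-2q(w)}. \tag{5.4}
$$

Integrate over $w\in B$ against a Lebesgue measure on $\mathcal L$, and put $I=\int_Be^{-q}\in(0,\infty)$. Since $v\pm B\subset2B$ for every $v\in B$,

$$
I\,\max_{v\in B}e^{G(v)/2}\le\frac12\int_{2B}e^{G}+\frac12\int_Be^{-G-2q}.
$$

Now take expectations and use Tonelli's theorem and (5.3). Since $q(2w)/4=q(w)$, a change of variables gives

$$
I\;\mathbb E\max_{v\in B}e^{G(v)/2}\le\frac12\int_{2B}e^{-q/4}+\frac12\int_Be^{-q}=\frac{2^D+1}2\,I\le2^DI .
$$

This proves the exponential bound. Jensen's and Markov's inequalities give (5.1), as $32\log2<23$.

Finally, $\|v\|_*\le2\|v\|_M+\sqrt Z$ for $v\in B$, by the definition of $Z$. By (4.2), replacing $v$ with $u$ changes each seminorm by at most $\kappa\|u-v\|_\infty$. This gives (5.2). ∎

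### 5.2 Consistency

Strong consistency is an immediate consequence. It is not needed for the rates.

**Theorem 3 (Strong consistency).** *Let $\widehat\phi_M$ minimize $\mathcal E_M$ over $\mathcal H_M$. Suppose that $\mathcal H=\bigcup_M\mathcal H_M$ is relatively compact for $\|\cdot\|_\infty$, that $\epsilon_M:=\inf_{\varphi\in\mathcal H_M}\|\varphi-\phi\|_\infty\to0$, and that the system is coercive on $\mathcal H-\phi$. Then $\|\widehat\phi_M-\phi\|_\rho\to0$ almost surely.*

**Proof.** Fix $\eta>0$. By compactness, there is a finite-dimensional ball $B$ such that every element of $\mathcal H-\phi$ is within $\eta$ of $B$. Minimality, (4.1) and (4.2) give $\|\widehat\phi_M-\phi\|_M\le\kappa\epsilon_M$. Hence, by coercivity and (5.2),

$$
\sqrt c\,\|\widehat\phi_M-\phi\|_\rho\le2\kappa\epsilon_M+3\kappa\eta+\sqrt Z .
$$

By (5.1) with $t=2\log M$ and the Borel–Cantelli lemma, $Z\to0$ almost surely as $M\to\infty$. Let $\eta\to0$ along a sequence. ∎

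MTZM state the coercivity hypothesis on $\mathcal H$ and apply it to differences of kernels. We have stated it in the form in which it is used. For convex symmetric $\mathcal H$, coercivity on $\mathcal H$ implies this form, because $(\varphi-\phi)/2$ lies in the closure of $\mathcal H$ for every $\varphi\in\mathcal H$.

### 5.3 Rate of convergence

We now prove the main theorem. Its parts are labeled as in MTZM.

**Theorem 4 (Rate of convergence).** *Let $M\ge2$. In (a) and (b), consider the $EA$ problem, so that $p=|\mathcal V|$ and $S=S_{EA}$.*

*(a) Suppose the system is coercive on $\mathcal K$ with constant $c$, and let $\widehat\phi_M$ minimize $\mathcal E_M$ over $\mathcal K$. Then*

$$
\mathbb E\|\widehat\phi_M-\phi\|_\rho^2\le\frac Cc\,M^{-\frac2{p+2}}\le\frac Cc\,M^{-\frac1{p+1}},
$$

*where $C$ depends only on $K,S,R,R_{\dot x}$ and the size $\Delta$ of the kernel domains.*

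*(b) Let $s>0$, and let $\mathcal L_n$, $n\ge1$, be linear spaces of kernels with*

$$
\dim\mathcal L_n\le c_0K^2n^p,\qquad\inf_{\varphi\in\mathcal L_n}\|\varphi-\phi\|_\infty\le c_1n^{-s}.
$$

*Put $\mathcal B_n=\{\varphi\in\mathcal L_n:\|\varphi\|_\infty\le c_1+S\}$ and take $n=\lfloor(M/\log M)^{1/(2s+p)}\rfloor$. Suppose the system is coercive on $\mathcal B_n$ with constant $c$, and let $\widehat\phi_M$ minimize $\mathcal E_M$ over $\mathcal B_n$. Then*

$$
\mathbb E\|\widehat\phi_M-\phi\|_\rho^2\le\frac Cc\Big(\frac{\log M}M\Big)^{\frac{2s}{2s+p}},
$$

*where $C$ depends only on $K,S,R,R_{\dot x},c_0,c_1,s$. For $n=\lfloor M^{1/(2s+p)}\rfloor$, the same statement holds with $\log M$ replaced by $1$.*

*(c), (d) Statements (a) and (b), respectively, hold for the $\xi$ problem, with $p=|\mathcal V_\xi|$, $S=S_\xi$, and $R_\xi$ in place of $R_{\dot x}$.*

*In every case and for every $t\ge 0$, with probability at least $1-e^{-t}$, the error $\|\widehat\phi_M-\phi\|_\rho^2$ is at most the stated bound plus $Ct/(cM)$.*

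**Proof.** The argument is the same for the two problems. In each case we choose a deterministic ball $B$ in Theorem 2 and a number $\eta$ such that

$$
\sqrt c\,\|\widehat\phi_M-\phi\|_\rho\le5K\kappa\eta+\sqrt Z. \tag{5.5}
$$

*Parts (a) and (c).* Put $u=\widehat\phi_M-\phi$. Since $\phi\in\mathcal K$, minimality and (4.1) give $\|u\|_M=0$. Since $\mathcal K$ is convex and symmetric, $u/2\in\mathcal K$. So coercivity applies to $u$, and the components of $u$ are bounded by $2S$ and are $2S$-Lipschitz.

For an integer $n\ge1$, a grid partitions each domain into at most $n^p$ nonempty Borel cells of diameter at most $\Delta/n$. Let $\mathcal L$ be the space of kernels that are constant on each cell, and take

$$
a=2S,\qquad D=2K^2n^p,\qquad\eta=2S\Delta/n .
$$

Sampling $u$ at one point of each cell gives $v\in B$ with $\|u-v\|_\infty\le\eta$. By (5.2), $\sqrt c\,\|u\|_\rho\le\|u\|_*\le3\kappa\eta+\sqrt Z$, which implies (5.5).

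*Parts (b) and (d).* Take $\mathcal L=\mathcal L_n$ and

$$
a=2(c_1+S),\qquad D=c_0K^2n^p,\qquad\eta=c_1n^{-s}.
$$

As $\mathcal L_n$ is finite-dimensional, some $\psi\in\mathcal L_n$ satisfies $\|\psi-\phi\|_\infty\le\eta$. Then $\psi\in\mathcal B_n$, so $u=\widehat\phi_M-\psi$ lies in $B=2\mathcal B_n$, and coercivity applies to it. By minimality, (4.1) and (4.2),

$$
\|u\|_M\le\|\widehat\phi_M-\phi\|_M+\|\psi-\phi\|_M\le2\|\psi-\phi\|_M\le2\kappa\eta .
$$

Now (5.2) with $v=u$ gives $\sqrt c\,\|u\|_\rho\le4\kappa\eta+\sqrt Z$. Adding $\sqrt c\,\|\psi-\phi\|_\rho\le K\kappa\eta$ gives (5.5).

*The rates.* Set $s=1$ in parts (a) and (c). Squaring (5.5) and using (5.1), we obtain in all four parts

$$
c\,\mathbb E\|\widehat\phi_M-\phi\|_\rho^2\le50\kappa^2\Big(K^2\eta^2+\frac{a^2D}M\Big)\le C'\Big(n^{-2s}+\frac{n^p}M\Big),
$$

where $C'$ depends only on the stated parameters. If $\tau\ge1$ and $n=\lfloor\tau^{1/(2s+p)}\rfloor$, then $n\ge\frac12\tau^{1/(2s+p)}$, and so

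$$
n^{-2s}+\frac{n^p}M\le\Big(4^s+\frac\tau M\Big)\,\tau^{-\frac{2s}{2s+p}}.
$$

Take $\tau=M$ in (a) and (c), and $\tau=M/\log M$ or $\tau=M$ in (b) and (d). In each case $1\le\tau\le2M$, which proves the bounds in expectation. Using the tail bound of (5.1) in place of the mean proves the last assertion. ∎

**Remark 5 (The constants).** In (b) and (d), the coercivity constant of the union of the hypothesis spaces, used in MTZM, is a valid choice of $c$. Two parameters that we display are left implicit in their statement. The kernel domains enter their proof of (a) through the constant in the covering estimate, and $R_\xi$ enters the lemmas behind (c) and (d). As in MTZM, $C$ has no further dependence on $N$, $d$ or $L$.

## 6 Conclusion and further directions

The convergence rates and the consistency of the least squares estimators follow from one comparison between an expected and an empirical quadratic form. Apart from coercivity and the independence of the trajectories, the dynamics enter only through (4.1) and (4.2). The proof therefore applies to any noiseless observation scheme that is linear and bounded in the kernel, including first-order systems and observation in continuous time. With noisy observations, the loss acquires a linear term that needs a separate estimate. Like the theorem of MTZM, Theorem 4 gives upper bounds only, and we make no claim that its exponents are optimal for noiseless data.
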